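# A note on the limited approximation capability of support vector machines with tanh kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammer and Gersmann transferred the universal approximation capability of neural networks to support vector machines (SVMs) with positive semidefinite dot product kernels. We show that this transfer fails for $\tanh(\kappa\,x\cdot y-\delta)$, $\kappa>0$, if training returns a local maximum of the usual dual problem. The number of distinct support vectors of a hard margin machine on $\mathbb R^n$ is bounded in terms of $n$ and $\delta$ alone. For fixed $n$ and $\delta\to\infty$ the bound is $(1+o(1))(2\delta/\ln2)^n/n!$, which is sharp for regression. Hence these machines are not universal approximators for any fixed $\delta$. Moreover, for every $\delta$ there is a noise-free problem on which soft margin machines have error at least $1/2-\epsilon$ for all large samples, however $\kappa$ and the regularization constant are tuned.

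**Keywords:** approximation, conditionally positive definite matrix, indefinite kernel, sigmoid kernel, support vector machine

## 1. Introduction

The function $\tanh(\kappa\,x\cdot y-\delta)$ was proposed as a kernel because it makes the SVM compute a feedforward neural network (FNN) with one hidden layer [16]. The hidden neurons are the support vectors, so the size of the network is supposed to adapt to the data. The function is not positive semidefinite [14]. Nevertheless, standard software offers it and inserts it into the usual dual problem [2].

For positive semidefinite kernels the approximation capability is well understood. Hammer and Gersmann [6] proved that the functions produced by training inherit universality from the corresponding networks, and that polynomial degree $p-1$ suffices for $p$ training points. Universal kernels and strictly positive definite dot product kernels are characterized in [11, 12], and universal kernels give consistent soft margin machines [15]. The hyperbolic tangent is explicitly excluded in [6]. Yet, for all but countably many $\delta$, it meets every hypothesis of [6](Theorem 1) except positive semidefiniteness. We ask whether that hypothesis can be dropped.

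The closest earlier work suggests that it can. Lin and Lin [9] showed that the tanh kernel matrix of a given training set becomes conditionally positive definite for large $\delta$, so that training is a convex problem. Haasdonk [5] interpreted training with indefinite kernels geometrically. In the other direction, results such as [14] show that the kernel matrix is indefinite on *some* set of points. This does not limit the approximation capability, since the support vectors might avoid such sets.

We will show that, for fixed $n$ and $\delta$, conditional positive semidefiniteness fails on *every* sufficiently large subset of $\mathbb R^n$, for every $\kappa>0$. We determine the critical size asymptotically as $\delta\to\infty$. To our knowledge, it was not known to be finite. We first describe training and the notion of approximation. We then bound the number of support vectors at local maxima of the dual problem. Finally, we derive the consequences for approximation, for soft margin machines, and for finite training sets.

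## 2. Support vector machines with tanh kernel

Throughout, $k(x,y)=\tanh(\kappa\,x\cdot y-\delta)$ for $x,y\in\mathbb R^n$, with slope $\kappa>0$ and offset $\delta\in\mathbb R$. Given inputs $x_i$ and signs $y_i\in\{-1,1\}$, training refers to the problem

$$\max\ \sum_i \ell_i\alpha_i-\frac12\sum_{i,j}y_iy_j\alpha_i\alpha_jk(x_i,x_j)\quad\text{s.t.}\quad 0\le\alpha_i\le C_i,\ \ \sum_iy_i\alpha_i=0. \tag{1}$$

This covers three standard machines:

- Hard margin classification: the $y_i$ are the labels, $\ell_i=1$, and $C_i=\infty$.
- Regression with targets $z_i$ and accuracy $\epsilon>0$: each input is listed once with each sign, $\ell_i=y_iz_i-\epsilon$, and $C_i=\infty$.
- Soft margin classification: as in the first case, but with $C_i=C\in(0,\infty)$.

The first two are the machines of [6], and we call both of them hard margin machines. Since (1) need not be concave, we accept any *local* maximum $\alpha$ as a result of training. It yields the function

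$$f(x)=\sum_iy_i\alpha_ik(x_i,x)+b \tag{2}$$

and the classifier $\mathrm H\circ f$, where $\mathrm H(t)=1$ for $t\ge0$ and $\mathrm H(t)=-1$ otherwise. The bias $b$ is usually taken from the Kuhn-Tucker conditions. Our negative results hold for every $b$.

An input $x_i$ is a *support vector* if $\alpha_i>0$. It is a *free* support vector if $0<\alpha_i<C_i$. In a hard margin machine all support vectors are free.

## 3. Approximation capability

As in [6], a function class is universal for regression if it approximates every continuous function uniformly on compact sets. It is universal for classification with respect to a probability measure $P$ if its classifiers approximate every measurable $g:\mathbb R^n\to\{-1,1\}$ in probability.

Denote by $\mathcal{FNN}_r(\delta)$ the class of networks

$$x\mapsto b+\sum_{i=1}^rc_i\tanh(w_i\cdot x-\delta)$$

with arbitrary $b,c_i\in\mathbb R$ and $w_i\in\mathbb R^n$. The union of these classes over $r$ is universal in both senses if no derivative of $\tanh$ vanishes at $-\delta$ [7, 6]. This excludes only countably many offsets.

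Denote by $\mathcal{SVM}(\delta)$ the class of all functions (2) obtained from hard margin machines with offset $\delta$. The training set, the slope, the local maximum, and the bias are arbitrary.

We need two classical facts. For matrices and vectors, $\circ$ denotes the entrywise product. We write $U\preceq V$ if $V-U$ is positive semidefinite.

- (Schur) If $U\preceq V$ and $W\succeq0$, then $U\circ W\preceq V\circ W$.
- (Zeros) Let $P_i$ be real polynomials of degree less than $r_i$, not all zero, and let $\lambda_i$ be distinct real numbers. Then $\sum_iP_i(t)e^{\lambda_it}$ has fewer than $\sum_ir_i$ real zeros, counted with multiplicity [13](Part V, Problem 75).

## 4. The number of support vectors

Call a set of distinct points $x_1,\dots,x_p$ *admissible* if

$$\sum_{i,j}\mu_i\mu_jk(x_i,x_j)\ge0\quad\text{whenever}\quad\sum_i\mu_i=0.$$

Call it *strictly admissible* if the inequality is strict for all such $\mu\ne0$. Both properties pass to subsets. Denote by $N(n,\delta)$ the supremum of the sizes of admissible subsets of $\mathbb R^n$. Rescaling the points shows that it does not depend on $\kappa$.

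**Observation 1.** *The distinct free support vectors of a local maximum of (1) form an admissible set.*

Indeed, assume $\mu$ is supported on free indices and $\sum_i\mu_i=0$. Then $\alpha_i+ty_i\mu_i$ is feasible for small $|t|$. The second derivative of the objective along this line is $-\sum_{i,j}\mu_i\mu_jk(x_i,x_j)$, and it cannot be positive.

It remains to bound $N(n,\delta)$. In Lemmas 1 to 4 we take $\kappa=1/2$. Put $\Lambda=2\delta$ and define

$$M_{ij}=e^{x_i\cdot x_j-\Lambda},\qquad L=J+M,\qquad A_{ij}=1/L_{ij},$$

where $J=\mathbf 1\mathbf 1^T$ is the all-ones matrix. Both $M$ and $L$ are positive semidefinite. The kernel matrix equals $J-2A$. Hence admissibility means that $\mu^TA\mu\le0$ whenever $\sum_i\mu_i=0$.

In particular, $A$ has exactly one positive eigenvalue. This is the criterion of McCullough and Quiggin for $L$ to be a complete Nevanlinna-Pick kernel, see [1](Corollary 1.12). We use it to show that $L\circ L$ cannot be much larger than $L$. The positivity of the matrices $B_l$ below is taken from that theory, and the step from (3) to (4) is its standard estimate for multiplication by a kernel function [4].

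Denote by $L_l$ the $l$th column of $L$, and put $R_l=L_lL_l^T/L_{ll}$.

**Lemma 1.** *Assume $x_1,\dots,x_p$ is admissible. Then*

$$L\circ L\preceq\sum_{l=1}^pR_l\circ L \tag{3}$$

*and*

$$L\circ L\preceq\Big(4\sum_{l=1}^p\frac{L_{11}L_{ll}}{L_{1l}^2}\Big)\,R_1\circ L. \tag{4}$$

*Proof.* The form $A$ is not positive definite on any two-dimensional subspace, and $A_{ll}>0$. For any $\mu$, the vector $\mu-e_l(A\mu)_l/A_{ll}$ is $A$-orthogonal to the unit vector $e_l$. The form is therefore nonpositive on it, that is, $\mu^TA\mu\le(A\mu)_l^2/A_{ll}$. So the matrix with entries $A_{il}A_{jl}/A_{ll}-A_{ij}$ is positive semidefinite. Multiplying its entries by $A_{ll}/(A_{il}A_{jl})$ gives

$$B_l:=J-R_l\circ A\succeq0.$$

The $l$th row of $B_l$ vanishes, and $B_l\circ L=L-R_l\preceq L$.

Put $Q_0=J$ and $Q_l=B_1\circ\dots\circ B_l$. Then $Q_p=0$ and

$$Q_{l-1}\circ L-Q_l\circ L=Q_{l-1}\circ R_l\succeq0.$$

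Consequently $Q_l\circ L\preceq L$ for all $l$, and $L=\sum_lQ_{l-1}\circ R_l$. Hence

$$L\circ L=\sum_lR_l\circ(Q_{l-1}\circ L)\preceq\sum_lR_l\circ L,$$

which is (3).

For (4), fix $l$ and consider the seminorm $\|\nu\|=(\nu^TL\nu)^{1/2}$. Let $\phi$ be the $l$th column of $B_1$, and define $\beta\in[0,1)$ by

$$\beta^2=(B_1)_{ll}=1-\frac{L_{1l}^2}{L_{11}L_{ll}}.$$

The Cauchy-Schwarz inequality gives $\phi\phi^T\preceq\beta^2B_1$. Together with $B_1\circ L\preceq L$, this yields $\|\phi\circ\nu\|\le\beta\|\nu\|$ for all $\nu$. Since $(\mathbf 1-\phi)\circ L_l=(L_{1l}/L_{11})L_1$, the triangle inequality gives

$$(1-\beta)\|L_l\circ\mu\|\le\frac{L_{1l}}{L_{11}}\|L_1\circ\mu\|.$$

Now $\mu^T(R_l\circ L)\mu=\|L_l\circ\mu\|^2/L_{ll}$. Therefore

$$R_l\circ L\preceq\frac{1-\beta^2}{(1-\beta)^2}\,R_1\circ L\preceq\frac4{1-\beta^2}\,R_1\circ L.$$

Inserting this into (3) proves (4). ∎

For the exponential kernel, in contrast, squaring enlarges the matrix considerably, wherever the points are located.

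**Lemma 2.** *Assume $u_1,\dots,u_p\in\mathbb R^n$ are distinct and $d\in\mathbb N$. Put $E_t=(e^{t\,u_i\cdot u_j})_{ij}$ and $D=\binom{n+d}n$. Then $E_1$ is positive definite, and*

$$\mu^TE_2\mu\ge2^{d+1}\mu^TE_1\mu$$

*holds on a subspace of $\{\mu\mid\sum_i\mu_i=0\}$ of dimension at least $p-D$. Moreover, $\det E_2\ge2^{(d+1)(p-D)}\det E_1$.*

*Proof.* We have $\mu^TE_t\mu=\sum_{j\ge0}t^js_j(\mu)/j!$ with

$$s_j(\mu)=\Big|\sum_i\mu_iu_i^{\otimes j}\Big|^2. \tag{5}$$

If all $s_j(\mu)$ vanish, then $\mu$ annihilates all polynomials, so $\mu=0$. The condition $s_0(\mu)=\dots=s_d(\mu)=0$ consists of $D$ linear equations and defines the required subspace. Since also $E_2\succeq E_1$, all eigenvalues of $E_1^{-1}E_2$ are at least $1$. By the min-max principle, at least $p-D$ of them are at least $2^{d+1}$. ∎

We compare these two lemmas separately for points near the origin and for points with large mutual dot products.

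**Lemma 3.** *Assume $x_1,\dots,x_p$ is admissible, $\sum_lM_{ll}\le1/4$, and $p>\binom{n+d}n$. Then $2^d\le2pe^\Lambda$.*

*Proof.* The $l$th column $M_l$ of $M$ satisfies $M_lM_l^T\preceq M_{ll}M$. Hence

$$R_l\preceq(\mathbf 1+M_l)(\mathbf 1+M_l)^T\preceq2J+2M_{ll}M,$$

and $\sum_lR_l\preceq2pJ+L/2$. By (3), $L\circ L\preceq2pL+\frac12L\circ L$. Thus

$$M\circ M\preceq L\circ L\preceq4p\,(J+M).$$

Evaluate this at a nonzero $\mu$ from the subspace of Lemma 2, with $u_i=x_i$. Since $J\mu=0$, we obtain $e^{-2\Lambda}2^{d+1}\le4pe^{-\Lambda}$. ∎

**Lemma 4.** *Assume $\tau\ge1$ and $\tau^2\ge\Lambda$. Assume $X$ is admissible and $x\cdot y\ge\Lambda-\tau$ for all $x,y\in X$, including $x=y$. Then $|X|\le\big(10^4(1+\tau/n)\big)^n$.*

*Proof.* The assumption implies

$$M_{ij}\le L_{ij}\le e^{2\tau}M_{ij}. \tag{6}$$

We first cover $X$ by few small balls. For distinct $i,j,l$, admissibility with $\mu=2e_i-e_j-e_l$ gives $A_{jl}\le2(A_{ij}+A_{il})$. Hence $L_{jl}\ge\min(L_{ij},L_{il})/4$. By (6) and $\ln4\le2\tau$,

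$$x_j\cdot x_l\ge\min(x_i\cdot x_j,\ x_i\cdot x_l)-4\tau. \tag{7}$$

Let $Y\subset X$ be a maximal subset with mutual distances larger than $4\sqrt\tau$. Choose distinct $x,y\in Y$ with largest dot product. By (7), $|(x-y)\cdot z|\le4\tau$ for every other $z\in Y$. Remove $x$ and $y$, and repeat.

This produces $\lfloor|Y|/2\rfloor$ difference vectors. Their squared lengths exceed $16\tau$, and their mutual dot products are at most $8\tau$. After normalization their mutual distances exceed $1$, so a comparison of volumes shows that there are at most $3^n$ of them. Hence $|Y|\le2\cdot3^n+1\le7^n$. By maximality, the closed balls of radius $4\sqrt\tau$ around the points of $Y$ cover $X$.

Now put $d=\lceil250(n+\tau)\rceil$ and $D=\binom{n+d}n$. Suppose one of these balls contains $2D$ points of $X$. Restrict all matrices to such points $x_1,\dots,x_{2D}$, chosen so that $x_1$ is the center. By (6),

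$$L_{11}L_{ll}/L_{1l}^2\le e^{4\tau+|x_l-x_1|^2}\le e^{20\tau}.$$

Thus (4) yields

$$M\circ M\preceq8De^{20\tau}\,R_1\circ L. \tag{8}$$

We take determinants. With $u_i=x_i-x_1$ and $\omega_i=M_{i1}/\sqrt{M_{11}}$ we have $M_{ij}=\omega_i\omega_je^{u_i\cdot u_j}$. Writing $\Omega=\prod_i\omega_i^2$ and using (6) once more, we find

$$\det M=\Omega\det E_1,\qquad\det(M\circ M)=\Omega^2\det E_2,$$

$$\det(R_1\circ L)=\det L\ \prod_i\frac{L_{i1}^2}{L_{11}}\le e^{8\tau D}\,\Omega\det L.$$

Since $M\succeq e^{-\Lambda}J$, we also have

$$\det L=(1+\mathbf 1^TM^{-1}\mathbf 1)\det M\le(1+e^\Lambda)\det M.$$

The factors $\Omega$ cancel, and (8) and Lemma 2 give

$$2^{dD}\le\frac{\det E_2}{\det E_1}\le(1+e^\Lambda)\,(8De^{24\tau})^{2D}.$$

Here $\ln(1+e^\Lambda)\le2\tau^2\le2\tau D$, and $D\le5^n(5/4)^d$ by the binomial theorem. Taking logarithms and dividing by $D$ leads to

$$0.24\,d\le\big(\ln2-2\ln\tfrac54\big)d\le4n+55\tau.$$

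This contradicts the choice of $d$. Hence $|X|\le7^n\cdot2D$. The claim follows from $D\le(e(n+d)/n)^n\le(700(1+\tau/n))^n$. ∎

Large admissible sets are found close to the origin. We use a Taylor expansion of the kind familiar from flat limits of kernels [3], see also [9]. A set of $\binom{n+d}n$ points is *unisolvent* for degree $d$ if no nonzero polynomial of degree at most $d$ vanishes on it. Generic sets of this size are unisolvent.

**Lemma 5.** *Assume $d=\lfloor2\delta/\ln2\rfloor\ge1$ and $u_1,\dots,u_D$ is unisolvent for degree $d$. Then this set is strictly admissible for all sufficiently small slopes $\kappa$.*

*Proof.* For $t<\Lambda=2\delta$ we have

$$\tanh(t/2-\delta)=-1+2\sum_{l\ge1}(-1)^{l-1}e^{l(t-\Lambda)}.$$

For $j\ge1$, the $j$th Taylor coefficient at $t=0$ is therefore

$$a_j=\frac2{j!}\sum_{l\ge1}(-1)^{l-1}l^je^{-l\Lambda}.$$

If $j\le d$, the moduli of consecutive terms have ratio $(1+1/l)^je^{-\Lambda}\le1$, with strict inequality for $l\ge2$. Hence $a_1,\dots,a_d>0$. Uniformly over unit vectors $\mu$ with $\sum_i\mu_i=0$,

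$$\sum_{i,j}\mu_i\mu_jk(u_i,u_j)=\sum_{j=1}^da_j(2\kappa)^js_j(\mu)+O(\kappa^{d+1}),$$

with $s_j$ as in (5). By unisolvence and compactness, $\sum_{j=1}^ds_j(\mu)$ is bounded below by a positive constant. So the right hand side is positive for small $\kappa$. ∎

**Theorem 1.** *For all $n\ge1$ and $\delta\in\mathbb R$,*

$$N(n,\delta)\le\Big(10^5\Big(1+\frac{\max(\delta,0)}n\Big)\Big)^n.$$

*For fixed $n$ and $\delta\to\infty$,*

$$N(n,\delta)=\big(1+O(\delta^{-1/2})\big)\,\frac1{n!}\Big(\frac{2\delta}{\ln2}\Big)^n.$$

*Every local maximum of (1) has at most $N(n,\delta)$ distinct free support vectors.*

*Proof.* Take $\kappa=1/2$ and let $X$ be admissible. The unit sphere has a $2/3$-net of size at most $4^n$. Unit vectors at distance at most $4/3$ have positive dot product. So $X$ splits into at most $4^n$ parts within which all dot products are nonnegative. Lemma 4 with $\tau=\max(1,\Lambda)$ applies to each part. Since $1+\tau/n\le2(1+\max(\delta,0)/n)$, the first bound follows.

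Now fix $n$ and let $\Lambda$ be large. Consider first the points of $X$ with $|x|^2\ge\Lambda-\sqrt\Lambda$. Divide the unit sphere into $O(\Lambda^{(n-1)/4})$ parts of diameter at most $\Lambda^{-1/4}$. Two such points with directions in the same part satisfy

$$x\cdot y\ge(\Lambda-\sqrt\Lambda)(1-\Lambda^{-1/2})\ge\Lambda-2\sqrt\Lambda.$$

By Lemma 4 with $\tau=2\sqrt\Lambda$, their total number is $O(\Lambda^{(n-1)/4+n/2})=O(\Lambda^{n-1/2})$.

The remaining points satisfy $M_{ll}\le e^{-\sqrt\Lambda}$. Put

$$d=\Big\lceil\frac{\Lambda+\sqrt\Lambda}{\ln2}\Big\rceil,\qquad p=\binom{n+d}n+1=O(\Lambda^n).$$

For large $\Lambda$ we have $pe^{-\sqrt\Lambda}\le1/4$. If there were $p$ remaining points, Lemma 3 would apply to them and give $e^{\sqrt\Lambda}\le2p$, a contradiction. Therefore

$$|X|\le\binom{n+d}n+O(\Lambda^{n-1/2})=\big(1+O(\Lambda^{-1/2})\big)\frac1{n!}\Big(\frac\Lambda{\ln2}\Big)^n.$$

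Lemma 5 provides the matching lower bound. The last statement is Observation 1. ∎

## 5. Approximation capability of support vector machines with tanh kernel

For positive semidefinite kernels, Lemmas 1 and 2 of [6] replace networks of arbitrary size by trained machines. For the hyperbolic tangent there is a critical size instead.

**Theorem 2.** *For every $\delta$, $\mathcal{SVM}(\delta)\subset\mathcal{FNN}_{N(n,\delta)}(\delta)$. Conversely, assume $d=\lfloor2\delta/\ln2\rfloor\ge1$ and put $D=\binom{n+d}n$. Then every network in $\mathcal{FNN}_{D-1}(\delta)$ is a locally uniform limit of regression machines with suitable slopes and training sets. These machines are global maxima of (1), use the Kuhn-Tucker bias, and have exactly $D$ support vectors.*

*Proof.* The inclusion follows from Theorem 1 by collecting the terms of (2) with equal inputs.

Let $f$ be a network with parameters $c_i,w_i$, $i<D$. Add a constant neuron with $w_D=0$ and $c_D=-\sum_{i<D}c_i$, and compensate for it in the bias. After an arbitrarily small change of the parameters with $i<D$, all $c_i$ are nonzero and $w_1,\dots,w_D$ is unisolvent. Here we use that unisolvence is generic and invariant under translation.

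Choose the inputs $x_i=w_i/\kappa$, so that $f=\sum_ic_ik(x_i,\cdot)+b$. Their kernel matrix $G$ has the entries $\tanh(w_i\cdot w_j/\kappa-\delta)$. By Lemma 5, the inputs are strictly admissible for large $\kappa$. Choose the targets

$$z_i=f(x_i)+\epsilon\operatorname{sgn}c_i. \tag{9}$$

Consider a feasible point of (1), and let $c_i'$ be the signed sum of the two multipliers belonging to $x_i$. Then $\sum_ic_i'=0$, and the objective is at most

$$\sum_i(z_ic_i'-\epsilon|c_i'|)-\tfrac12c'^TGc'\ \le\ \tfrac12c^TGc-\tfrac12(c'-c)^TG(c'-c).$$

The value $\frac12c^TGc$ is attained by taking the positive and negative parts of the $c_i$ as multipliers. Hence $c$ is the coefficient vector of the global maximum. Equation (9) is the Kuhn-Tucker condition which fixes the bias at $b$. ∎

Note that the ratio of the two network sizes in Theorem 2 tends to $1$ for fixed $n$ and $\delta\to\infty$. The offset thus plays the role of the degree of a polynomial kernel. If it is not limited, universality for regression returns, as in [6](Theorem 3). Indeed, $\frac12e^{2\delta}(1+\tanh(w\cdot x-\delta))\to e^{2w\cdot x}$ locally uniformly, and linear combinations of exponentials are dense by the Stone-Weierstrass theorem. For a fixed offset, explicit targets are out of reach.

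**Theorem 3.** *Assume $\delta\in\mathbb R$, $N=N(n,\delta)$, and $q\ge2^N$ is an integer. Let $P$ be the uniform distribution on $[0,1]^n$ and $g(\xi_1,\dots,\xi_n)=\sin(2\pi q\xi_1)$. Then every $f\in\mathcal{SVM}(\delta)$ satisfies*

$$\max_{[0,1]^n}|f-g|\ge1\qquad\text{and}\qquad P(\mathrm H\circ f\ne\mathrm H\circ g)\ge\frac12-\frac{2^{N-1}}q.$$

*In particular, $\mathcal{SVM}(\delta)$ is universal neither for regression nor for classification.*

*Proof.* On a line parallel to the first axis, $f$ has the form $b+\sum_{i=1}^Nc_i\tanh(a_it+b_i)$ by Theorem 2. Multiplication by $\prod_i\cosh(a_it+b_i)$ turns it into a combination of at most $2^N$ real exponentials. So $f$ vanishes identically on the line or has fewer than $2^N$ zeros there.

In both cases $\mathrm H\circ f$ is constant on more than $q-2^N$ of the $q$ open periods of $g$. On each such period it is wrong on half of the interval, and $|f-g|\ge1$ holds at one of the two extrema of $g$. Integration over all lines completes the proof. ∎

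A soft margin machine can have arbitrarily many support vectors, since Theorem 1 only counts the free ones. However, the other coefficients are fixed at their bounds. We show that they cannot make up for the missing freedom.

**Theorem 4.** *For every $n\ge1$, $\delta\in\mathbb R$, and $\epsilon\in(0,1/2)$ there are a finitely supported probability measure $P$ on $\mathbb R^n$ and a labeling $g$ with the following property. Draw inputs independently from $P$ and label them by $g$. Almost surely, for all sufficiently large sample sizes,*

$$P(\mathrm H\circ f\ne g)\ge\tfrac12-\epsilon$$

*holds simultaneously for all $\kappa>0$, all $C>0$, all local maxima of the soft margin problem, and all biases.*

*Proof.* We place $P$ on a coordinate axis and may therefore assume $n=1$. Put $N=N(1,\delta)$ and $Z=(N+3)^2$, and fix an even $p\ge2(Z+1)/\epsilon$. For $a=1,\dots,p$, the point $x_a=1+\eta a$ receives the label $(-1)^a$ and a probability $\rho_a\ge(1-\epsilon)/p$. We choose first $\rho$ and then $\eta>0$.

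For a positive vector $\rho$, let $\mathcal C(\rho)$ consist of all $c\in\mathbb R^p$ such that $\max_a|c_a|/\rho_a=1$ and such that, outside some set $S$ of at most $N$ indices, $c_a=\sigma_a\rho_a$ with $\sigma_a\in\{-1,0,1\}$.

*Choice of $\rho$.* We require:

$$\text{For } c\in\mathcal C(\rho),\text{ all real zeros of }\ e_c(s)=\sum_ac_ae^{-as}\ \text{ have multiplicity at most }N+1. \tag{10}$$

Fix $S$ and $\sigma$. If $\sigma=0$, then $e_c$ has at most $N$ terms and the condition holds. Otherwise fix $a_0\notin S$ with $\sigma_{a_0}\ne0$. Suppose $e_c$ has a zero of multiplicity at least $N+2$. Applying $\prod_{a'\in S}(d/ds+a')$ gives a multiple zero of

$$\sum_{a\notin S}\sigma_a\rho_aQ(a)e^{-as},\qquad Q(a)=\prod_{a'\in S}(a'-a)\ne0.$$

Multiply by $e^{a_0s}$. It follows that $-\sigma_{a_0}Q(a_0)\rho_{a_0}$ is a critical value of an exponential sum which depends only on the other coordinates of $\rho$. Such a sum has finitely many critical values. Hence (10) fails only on a null set of vectors $\rho$. This set is invariant under scaling, so a probability vector with (10) and $\rho_a\ge(1-\epsilon)/p$ exists.

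*Choice of $\eta$.* Put $h(v)=\cosh^{-2}(v-\delta)$. We claim that, for some $\eta>0$, the function

$$F(x)=\sum_ac_ax_a\,h(\kappa x_ax)$$

has at most $Z$ zeros in $I=[1,1+\eta p]$ for all $\kappa>0$, all positive $\rho'$ with $|\rho'-\rho|\le\eta$, and all $c\in\mathcal C(\rho')$.

Otherwise there is a sequence of counterexamples with $\eta\to0$. Pass to a subsequence along which $S$ and $\sigma$ are fixed, both $\kappa$ and $\lambda=2\kappa\eta$ converge in $[0,\infty]$, and $\tilde c=(c_ax_a)_a$ converges to some $c^*\in\mathcal C(\rho)$.

We use the following expansion twice. Assume $\theta>0$ tends to $0$, and holomorphic functions $\Theta$ converge uniformly to $\Theta^*$ near a point $(0,w_0)\in\mathbb C^2$. Then, near $w_0$,

$$\sum_a\tilde c_a\Theta(\theta a,w)=\sum_{j=0}^{N+1}\Big(\frac{\theta^j}{j!}\sum_a\tilde c_aa^j\Big)\partial_s^j\Theta(0,w)+O(\theta^{N+2}), \tag{11}$$

where $s$ denotes the first argument of $\Theta$. By (10) at $s=0$, the largest modulus of the coefficients in parentheses is at least a positive constant times $\theta^{N+1}$. After division by this modulus, a subsequence of (11) converges uniformly near $w_0$ to a nontrivial linear combination of the functions $\partial_s^j\Theta^*(0,w)$, $j\le N+1$.

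Assume first that $\kappa\to w_0<\infty$. Apply (11) with $w=\kappa x$, $\theta=\eta$, and $\Theta(s,w)=h(w+sw)$. The limit is a nontrivial combination of the functions $w^jh^{(j)}(w)$, $j\le N+1$. It is not identically zero, because these functions have poles of different orders at $\delta+\mathrm i\pi/2$. By Hurwitz's theorem, it has a zero of multiplicity greater than $Z$ at $w_0$. However, multiplication by $(1+e^{2w-2\delta})^{N+3}$ turns it into a polynomial of degree at most $N+1$ in $w$ and at most $N+2$ in $e^{2w}$. So it has fewer than $(N+2)(N+3)\le Z$ real zeros, a contradiction.

Assume now that $\kappa\to\infty$. Up to a nonvanishing factor, $F(x)$ equals

$$\tilde F(x)=\sum_a\tilde c_a\Theta(\lambda a,x),\qquad\Theta(s,x)=e^{-sx}\big(1+e^{2\delta-2\kappa x-sx}\big)^{-2}.$$

There are three cases.

- If $\lambda\to0$, apply (11) with $\theta=\lambda$, $w_0=1$, and $\Theta^*(s,x)=e^{-sx}$. The limit is a nonzero polynomial of degree at most $N+1$. This contradicts Hurwitz's theorem.
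- If $\lambda\to\lambda^*\in(0,\infty)$, then $\tilde F(x)\to e_{c^*}(\lambda^*x)$ uniformly in a complex neighborhood of $1$. Hurwitz's theorem contradicts (10).
- If $\lambda\to\infty$, let $a_0$ be the first index with $c^*_{a_0}\ne0$. Every $a<a_0$ with $\tilde c_a\ne0$ lies in $S$. On the disc $|x-1|\le1/2$ we have $\tilde F(x)=\sum_a\tilde c_ae^{-\lambda ax}+O(e^{-\kappa})$. By Cauchy's estimates and $\lambda=o(\kappa)$,
$$e^{\lambda a_0x}\prod_{a\in S,\,a<a_0}\Big(\frac1\lambda\frac d{dx}+a\Big)\tilde F(x)\ \longrightarrow\ c^*_{a_0}\prod_{a\in S,\,a<a_0}(a-a_0)\ne0$$
uniformly on $I$. By Rolle's theorem, each factor of the operator reduces the number of zeros by at most one. So $\tilde F$ eventually has at most $N$ zeros in $I$, a contradiction.

This proves the claim.

*The trained machine.* Let $\rho'$ be the vector of relative frequencies in a sample of size $m$. Almost surely, $\rho'$ is positive and $|\rho'-\rho|\le\eta$ for all large $m$.

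Add up the multipliers of all copies of $x_a$. The objective and the equality constraint depend only on these sums, and every small feasible change of the sums comes from a small feasible change of the multipliers. A local maximum therefore gives a local maximum of (1) on $x_1,\dots,x_p$ with bounds $C_a=Cm\rho_a'$. By Theorem 1, its coefficient vector is zero or a positive multiple of some $c\in\mathcal C(\rho')$.

So either $f$ is constant, or $f'$ is a positive multiple of $F$ and $f$ has at most $Z+1$ zeros in $I$. In both cases, $\mathrm H\circ f$ takes equal values on at least $p/2-Z-1$ of the pairs $x_{2j-1},x_{2j}$. One point of each such pair is misclassified. The error is therefore at least

$$(p/2-Z-1)\frac{1-\epsilon}p\ge\frac{(1-\epsilon)^2}2\ge\frac12-\epsilon.\qquad∎$$

Finally, we consider finite training sets, as in [6](Theorem 4). Even the most favorable position of the points requires an offset which grows with their number.

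**Theorem 5.** *Any $p>N(n,\delta)$ distinct points in $\mathbb R^n$ have, for every $\kappa>0$, a labeling for which the hard margin classification problem is unbounded. Let $\delta_n(p)$ be the infimum of the offsets for which some slope and some $p$ distinct points make this problem bounded for all labelings. Then, for fixed $n$ and $p\to\infty$,*

$$\delta_n(p)=(1+o(1))\,\frac{\ln2}2\,(n!\,p)^{1/n}.$$

*Proof.* If the points are not admissible, choose $\mu$ with $\sum_i\mu_i=0$ on which the kernel matrix is negative. For the labels $y_i=\mathrm H(\mu_i)$, the ray $\alpha_i=t|\mu_i|$, $t>0$, is feasible, and the objective tends to infinity along it.

On a strictly admissible set, the quadratic term dominates and the problem is bounded for every labeling. Hence $N(n,\delta)\ge p$ is necessary, and $\binom{n+\lfloor2\delta/\ln2\rfloor}n\ge p$ is sufficient by Lemma 5. The two estimates of Theorem 1 give the result. ∎

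## 6. Conclusions

Positive semidefiniteness cannot be removed from Theorem 1 of Hammer and Gersmann when training is defined by local maxima of the dual problem. The counterexample is the standard sigmoid itself. A hard margin machine with tanh kernel cannot grow with the data. In fixed dimension and for large $\delta$, its size is limited by about $(2\delta/\ln2)^n/n!$ neurons, and regression reaches this limit. With a fixed offset, a soft margin and a tuned slope do not give a universally consistent classifier either.

Our results depend on the second order condition in Observation 1. Without it, the targets (9) make every network a Kuhn-Tucker point of a regression problem. They therefore do not cover algorithms which stop at saddle points, or methods which modify the kernel matrix or the optimization problem [8, 10].

Several questions remain open. For fixed $\delta$, our upper bound on $N(n,\delta)$ is exponential in $n$, whereas Lemma 5 gives only a polynomial lower bound. A polynomial upper bound would make the limitation relevant for high dimensional data. Moreover, we have shown that the number of support vectors in Theorem 1 is reached in regression, but not that it is reached in classification. Finally, the distribution in Theorem 4 is discrete, and we do not know whether the same failure occurs for the uniform distribution on a cube.
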